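# Wordlength Bounds for Quantized Regressor Adaptation with Finite Alphabet Inputs

Claude

*Autonomous unpublished manuscript*

*Abstract*—The Quantized Regressor (QReg) algorithm can diverge on inputs for which Least Mean Squares (LMS) adaptation converges. This correspondence considers noise free $n$-tap filters whose input takes values in a finite alphabet. For every such alphabet and every $n$, there is a fixed quantizer for which, at small stepsizes, divergence is impossible and the LMS excitation condition gives exponential convergence. Destabilizing inputs are then constructed to show how precise such a quantizer must be. For alphabets of algebraic numbers, the least fixed point wordlength is bounded, $n^{1/2+o(1)}$, or $n^{1+o(1)}$, and a simple test on the letters decides which. For the in-phase component of 8-PSK, it lies between $cn$ and $Cn\ln n$ bits. For almost every alphabet with at least three letters, it lies between $cn/\ln^2 n$ and $Cn$ bits.

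## I. INTRODUCTION

Quantizing the regressor makes an adaptive filter cheaper to update, but it can destroy stability [1]–[3]. Sethares and Johnson [1] observed that a given input can be handled by a fine enough quantizer, while a given quantizer is defeated by some input. They asked whether any fixed quantizer rules out divergence, and suspected that none does.

Their destabilizing input has amplitudes chosen to suit the quantizer. When a filter is driven by data symbols, the amplitudes are fixed in advance and only their order is free. This correspondence shows that the answer then becomes yes, and determines the necessary wordlength up to logarithmic factors for algebraic and for generic alphabets.

Let $A\subset\mathbb R$ be an alphabet of $m\ge2$ letters, let $u(k)\in A$, and let $X_k=(u(k),\dots,u(k-n+1))^T$ with $n\ge2$. In the noise free model of [1], the parameter error $\theta_k$ and the prediction error $e_k$ of QReg obey

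$$\theta_{k+1}=\theta_k-\mu Q(X_k)e_k,\qquad e_k=X_k^T\theta_k. \tag{1.1}$$

The quantizer $Q$ acts entrywise, takes finitely many values, is nondecreasing, and never reverses a sign. It has *wordlength* $b$ if its values are integer multiples $j\Delta$ of a common unit, with $|j|\le2^b$. The input is *persistently exciting* (PE) if, for some $t$ and $\alpha>0$,

$$\frac1t\sum_{j=k}^{k+t-1}X_jX_j^T\ge\alpha I\quad\text{for every }k. \tag{1.2}$$

Call $Q$ *safe* for $(A,n)$ if there is a $\mu^*>0$ such that, for all $\mu\in(0,\mu^*)$ and all $\theta_0$, the error $\theta_k$ is bounded for every $A$-valued input and tends to zero for every $A$-valued PE input. These are the guarantees that LMS provides. Let $b_A(n)$ be the least wordlength of a safe quantizer. Rescaling $A$ does not change $b_A(n)$.

The averaging conditions of [1] and [2] test one input at a time, with a stepsize bound that depends on the input. Bounds that hold for every ordering of a finite set of vectors are known for perceptron type recursions [4]–[6], which resemble the signed error algorithm, and for relaxed orthogonal projections [7], which resemble LMS. They do not cover the oblique updates (1.1). To the author's knowledge, neither the existence of safe quantizers for general alphabets nor the growth of $b_A(n)$ has been established before.

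Section II gives a test for safety. Section III shows what precision is sufficient, and Section IV shows what precision is necessary. Section V combines these into bounds on $b_A(n)$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on the alphabet.

## II. WORDLENGTH: A TEST FOR SAFETY

Let $z$ be the unit delay. Identify $\theta\in\mathbb R^n$ with the polynomial $\theta(z)$ of degree less than $n$ for which $(\theta u)(k)=X_k^T\theta$. Write $|\theta|$ for the Euclidean norm and $|\theta|_1$ for the sum of the absolute coefficients.

For $L$-periodic sequences, let $\langle f,g\rangle$ be the average of $f\bar g$, let $\|f\|^2=\langle f,f\rangle$, and let $\hat f(\zeta)=L^{-1}\sum_{k=1}^{L}f(k)\zeta^k$ for $\zeta^L=1$. With $v(k)=Q(u(k))$, Parseval's identity gives

$$\langle\theta u,\theta v\rangle=\sum_\zeta|\theta(\zeta)|^2\,\mathrm{Re}\big[\hat u(\zeta)\overline{\hat v(\zeta)}\big]. \tag{2.1}$$

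Call $Q$ *$\gamma$-positive* for $(A,n)$ if

$$\langle\theta u,\theta v\rangle\ge\gamma\|\theta u\|^2 \tag{2.2}$$

for every $\theta\in\mathbb R^n$ and every periodic $A$-valued $u$.

An input is a walk on the de Bruijn graph, whose vertices are the words in $A^{n-1}$ and whose edges are the regressors in $A^n$. Periodic inputs are closed walks, and every closed walk splits into simple cycles. It is therefore enough to check (2.2) for periods $L\le m^n$.

*Theorem 1:*

(a) If $Q$ is not $0$-positive, there is a periodic $A$-valued PE input for which (1.1) is exponentially unstable for every sufficiently small $\mu>0$.

(b) If $Q$ is $\gamma$-positive for some $\gamma>0$, there are $\mu^*$ and $C$, depending on $A,n,Q$, such that every $A$-valued input and every $\mu\in(0,\mu^*)$ give

$$\sup_k|\theta_k|\le(1+C\mu)|\theta_0|,\qquad \mu\sum_{k\ge0}|e_k|\le C|\theta_0|. \tag{2.3}$$

If the input is PE, then $\theta_k\to0$ exponentially. In particular, $Q$ is safe.

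*Proof:* See the Appendix.

Part (b) needs more than averaging. An input may dwell in one subspace for as long as it likes before moving to another, so the terms of order $\mu^2$ that averaging discards have unlimited time to accumulate. The proof controls them by bounding the total distance that the estimate travels.

## III. WORDLENGTH: SUFFICIENT PRECISION

The identity map is $1$-positive. Does positivity survive rounding? The danger lies in the directions that an input fails to excite, since (2.2) has no margin there. The delay line removes this danger: by (2.1), a frequency that is absent from $u$ contributes nothing, even if the quantizer creates it in $v$.

Call a real number $x$ *Diophantine* if there are $c,\kappa>0$ such that $|x-p/q|\ge cq^{-\kappa}$ for all rationals $p/q$. Algebraic irrationals have this property by Liouville's theorem, and so do almost all real numbers.

*Theorem 2:*

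(a) For every $A$ and $n$, there is a $\Delta_n>0$ such that every $Q$ with $\max_{a\in A}|Q(a)-a|\le\Delta_n$ is $\tfrac12$-positive.

(b) If the letters are algebraic, one may take $\Delta_n=n^{-Cn}$.

(c) For Lebesgue almost every alphabet in $\mathbb R^m$, one may take $\Delta_n=e^{-Cn}$.

(d) If $A\subset\mathbb Z-x$ with $x$ Diophantine, then rounding to the nearest multiple of $2^{-b}$ is $\tfrac12$-positive for every integer $b\ge C\sqrt{n\ln n}$.

*Proof:* See the Appendix.

Here and below, rounding quantizers saturate outside the range of the alphabet. Theorems 1(b) and 2(a) show that $b_A(n)$ is always finite.

## IV. WORDLENGTH: NECESSARY PRECISION

The example in [1] gives the input and the quantized input means of opposite sign. The same device works with a fixed alphabet.

*Example:* Let $A=\{0,\pm1/\sqrt2,\pm1\}$, the in-phase component of 8-PSK, and let $Q$ round to the nearest quarter. Take a period of seven samples $1/\sqrt2$ and five samples $-1$. For $\theta=1+z+\dots+z^{11}$,

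$$\theta u=7/\sqrt2-5<0,\qquad \theta v=1/4>0.$$

Thus $Q$ is unsafe for every $n\ge12$.

A period of length $n$ has only polynomially many possible means. Much finer errors can be exposed by using other frequencies and much longer periods.

*Theorem 3:* Let $Q$ be $0$-positive for $(A,n)$, and let $a_0<a_2$ be letters with $Q(a_0)<Q(a_2)$. In (a) and (b), let $a_1$ be a letter between them, and put

$$\tau=\frac{a_1-a_0}{a_2-a_0},\qquad \tau'=\frac{Q(a_1)-Q(a_0)}{Q(a_2)-Q(a_0)}.$$

(a) If $n$ exceeds an absolute constant, then $|\tau-\tau'|\le\exp(-n/\ln^2n)$.

(b) If $\tau$ lies in a cyclotomic field, then $|\tau-\tau'|\le Ce^{-cn}$.

(c) If $a_0<0<a_2$, then

$$\left|\frac{a_0}{a_2-a_0}-\frac{Q(a_0)}{Q(a_2)-Q(a_0)}\right|\le Ce^{-c\sqrt n}.$$

*Proof:* See the Appendix.

The input for (a) interleaves short sequences with distinct prime periods. Its spectral lines number only a multiple of the sum of these primes, while its resolution is governed by their product. The input for (c) is produced by Güntürk's sigma-delta modulator [8].

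Part (a) makes no arithmetic assumption. A quantizer whose relative departure from an affine map on the alphabet is $\varepsilon=|\tau-\tau'|$ is already unsafe with $(\ln(1/\varepsilon))^{1+o(1)}$ taps, as $\varepsilon\to0$.

## V. WORDLENGTH: THREE TYPES OF ALPHABET

Finitely many numbers are *commensurable* if they are integer multiples of one number. Every alphabet has exactly one of the following types.

- **Type I.** The letters are commensurable, or their differences are commensurable and no two letters have opposite signs.
- **Type II.** The differences are commensurable, the letters are not, and both signs occur.
- **Type III.** The differences are not commensurable.

*Theorem 4:* Let the letters of $A$ be algebraic. For all sufficiently large $n$,

$$\begin{aligned}
&b_A(n)\le C &&\text{for type I},\\
c\sqrt n\le{}&b_A(n)\le C\sqrt{n\ln n} &&\text{for type II},\\
cn/\ln^2n\le{}&b_A(n)\le Cn\ln n &&\text{for type III}.
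\end{aligned}$$

For a type III alphabet in a cyclotomic field, the lower bound improves to $cn$. For $m\ge3$ and almost every alphabet in $\mathbb R^m$, one has $cn/\ln^2n\le b_A(n)\le Cn$ for all sufficiently large $n$.

*Proof:* For type I, rescale so that the letters are integers if they are commensurable, and so that the differences are integers otherwise. Rounding away from zero then adds the same $\varepsilon$ to every letter, with $\varepsilon a\ge0$ on $A$. Hence

$$\langle\theta u,\theta v\rangle=\|\theta u\|^2+\varepsilon\,\theta(1)^2\hat u(1)\ge\|\theta u\|^2$$

for every $n$, and Theorem 1(b) applies.

An algebraic alphabet of type II rescales into $\mathbb Z-x$ with $x$ algebraic and irrational. Rounding to precision $\Delta\le1$ takes $\log_2(1/\Delta)+O(1)$ bits, so Theorems 1(b) and 2 give the remaining upper bounds.

Conversely, let $Q$ be safe with wordlength $b$, and let $a_0,a_2$ be the extreme letters. By Theorem 1(a), $Q$ is $0$-positive. It is not constant on $A$, since updates confined to one line cannot drive every $\theta_0$ to zero. Thus $Q(a_0)<Q(a_2)$.

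The ratios of quantized values in Theorem 3 are rational, with denominator at most $2^{b+1}$. For type II, $a_0/(a_2-a_0)$ is Diophantine. For type III, and for almost every alphabet with $m\ge3$, some $\tau$ is Diophantine. The corresponding difference in Theorem 3 is therefore at least $c2^{-\kappa(b+1)}$. Taking logarithms gives the lower bounds. △△△

## VI. CONCLUSION: THE COST OF SAFETY

For a finite input alphabet and small stepsizes, a fixed quantizer can give QReg the noise free stability of LMS. The wordlength depends on the arithmetic of the alphabet, as the table shows. Constant factors are omitted.

| Alphabet | Example | Bits necessary | Bits sufficient |
|---|---|---|---|
| Type I | $\{\pm1,\pm3\}$ | bounded | bounded |
| Type II, algebraic | $\{-1,\sqrt2\}$ | $\sqrt n$ | $\sqrt{n\ln n}$ |
| Type III, cyclotomic | $\{0,\pm1/\sqrt2,\pm1\}$ | $n$ | $n\ln n$ |
| Type III, algebraic | $\{\pm1,\pm2^{1/3}\}$ | $n/\ln^2n$ | $n\ln n$ |
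| Almost every, $m\ge3$ | | $n/\ln^2n$ | $n$ |

Three questions remain.

1) Can the logarithmic gaps be closed? Let $\sigma(d)$ be the least nonzero modulus of a combination of the $d$th roots of unity with coefficients $0,\pm1$. By (A.7) below, an $O(n)$ bound for 8-PSK would imply $\sigma(d)\ge e^{-Cd}$. This is a version of Myerson's problem [9], for which the usual norm argument gives only $d^{-Cd}$.

2) How large can the stepsize be? The $\mu^*$ of Theorem 1(b) is uniform over inputs, but the proof gives no useful estimate of its dependence on $n$.

3) How much do these instabilities matter over a finite run? If $|Q(a)-a|\le\Delta$, then $\langle\theta u,\theta v\rangle\ge\|\theta u\|(\|\theta u\|-\sqrt n\Delta|\theta|)$. A periodic input with $\alpha>n\Delta^2$ is therefore stable at small stepsizes by [1, Theorem 3]. The inputs that defeat fine quantizers must be weakly exciting, and their divergence may be very slow.

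## APPENDIX

### Proof of Theorem 1(a)

Let $u$ be a periodic input that violates (2.2) with $\gamma=0$, and let $M$ be the average of $Q(X_k)X_k^T$. Then $\theta^TM\theta<0$ for some $\theta$. The entries of $M$ are cross correlations of $v$ and $u$, so reversing time replaces $M$ by $M^T$.

Form one period, of length $t$, from $N$ periods of $u$, $N$ periods of its reversal, and a fixed word that contains every element of $A^n$. This input is PE because $A^n$ spans $\mathbb R^n$. As $N\to\infty$, its averaged matrix $M'$ tends to $(M+M^T)/2$, which has a negative eigenvalue.

Fix $N$ so that $M'$ has an eigenvalue with negative real part. The transition matrix over one period is $I-\mu tM'+O(\mu^2)$. As in [1, Theorem 3], it has an eigenvalue outside the unit circle for all small $\mu$. △△△

### Proof of Theorem 1(b)

The proof combines a storage function in the sense of Willems [10] with an induction over subspaces in the spirit of [4] and [7]. Constants may depend on $A,n,Q,\gamma$, but not on the input or on $\mu$, which is taken small. Let $B\ge1$ bound $|X|$ and $|Q(X)|$ on $A^n$.

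For a vertex $s$ of the de Bruijn graph and $\phi\in\mathbb R^n$, let

$$h(s,\phi)=\sup\sum_X\big[\gamma(X^T\phi)^2-(X^T\phi)(Q(X)^T\phi)\big].$$

The supremum is over finite walks from $s$, including the empty walk, and the sum is over the edges of the walk. By (2.2), deleting a cycle does not decrease the sum. Thus $h(s,\cdot)$ is a maximum of finitely many quadratic forms, and

$$0\le h(s,\phi)\le C|\phi|^2,\qquad |h(s,\phi)-h(s,\psi)|\le C(|\phi|+|\psi|)|\phi-\psi|.$$

If the edge $X_k$ leads from $s_k$ to $s_{k+1}$, then

$$h(s_k,\phi)\ge\gamma(X_k^T\phi)^2-(X_k^T\phi)(Q(X_k)^T\phi)+h(s_{k+1},\phi). \tag{A.1}$$

Let $S$ be a subspace spanned by elements of $A^n$, let $P_S$ be its orthogonal projection, and put $\phi_k=P_S\theta_k$. For a finite time interval $I$ starting at $k_0$, define the following sums over $k\in I$, with $0/0=0$:

$$\ell_S=\mu\sum_{X_k\in S}|e_k|,\qquad G_S=\mu\sum_{X_k\in S}\frac{e_k^2}{|\phi_k|},\qquad J_S=\mu\sum_{X_k\notin S}(|e_k|+|\phi_k|).$$

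The claim, proved by induction on $\dim S$, is that on every interval

$$\ell_S\le C(|\phi_{k_0}|+J_S). \tag{A.2}$$

For $S=\{0\}$ the left side vanishes. Assume that (A.2) holds with a constant $C_0\ge1$ for all such subspaces of smaller dimension.

*Step 1: Dissipation.* Put $\rho_k^2=|\phi_k|^2+2\mu h(s_k,\phi_k)$. Then $|\phi_k|\le\rho_k\le(1+C\mu)|\phi_k|\le2|\phi_k|$.

If $X_k\in S$, then $e_k=X_k^T\phi_k$. Expand $|\phi_k-\mu P_SQ(X_k)e_k|^2$ and use (A.1) with the Lipschitz bound on $h$. This gives

$$\rho_{k+1}^2-\rho_k^2\le-2\gamma\mu e_k^2+C\mu^2|e_k||\phi_k|.$$

Since $\rho_{k+1}-\rho_k\le(\rho_{k+1}^2-\rho_k^2)/(2\rho_k)$,

$$\rho_{k+1}-\rho_k\le-\frac{\gamma\mu e_k^2}{2|\phi_k|}+C\mu^2|e_k|. \tag{A.3}$$

When $\phi_k=0$, both sides of (A.3) vanish. If instead $X_k\notin S$, the bounds on $\rho_k$ give $\rho_{k+1}-\rho_k\le C\mu(|e_k|+|\phi_k|)$. Summing over initial segments of $I$ yields

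$$G_S+\max_{k\in I}|\phi_k|\le C(|\phi_{k_0}|+J_S+\mu\ell_S). \tag{A.4}$$

*Step 2: Phases.* Since $A^n$ is finite, there is a $\kappa_0\in(0,1]$ such that

$$\max_{X\in F}|X^T\psi|\ge\kappa_0|P_{\mathrm{span}F}\,\psi|$$

for every $\psi$ and every nonempty $F\subset A^n$. Put $\varepsilon=\kappa_0/(8C_0B^2)$.

Divide $I$ into phases. Suppose a phase starts at $k'$, and put $r=|\phi_{k'}|$. If $r=0$, the phase is a single step and adds nothing to $\ell_S$.

Otherwise, among the $m^n+1$ values $\delta=1,\varepsilon,\dots,\varepsilon^{m^n}$, choose one for which no $X\in A^n\cap S$ has $|X^T\phi_{k'}|\in(\varepsilon\delta r,\delta r]$. Let $T$ be the span of those $X\in A^n\cap S$ with $|X^T\phi_{k'}|\le\varepsilon\delta r$, and put $\eta=\delta/(4B^2)$. Then

$$C_0|P_T\theta_{k'}|\le C_0\varepsilon\delta r/\kappa_0=\eta r/2.$$

In particular, $T\ne S$. End the phase as soon as its contribution to $\ell_S+J_S$ reaches $\eta r$, or when $I$ ends.

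At each time $k$ of the phase, $|\phi_k-\phi_{k'}|\le B\eta r$. Hence $|\phi_k|\le2r$, and $X_k\in S\setminus T$ implies $|e_k|\ge\delta r/2\ge\delta|\phi_k|/4$. At such times,

$$|e_k|+|\phi_k|\le Ce_k^2/|\phi_k|.$$

Since $|P_T\theta_k|\le|\phi_k|$, the sums over the phase satisfy $J_T\le J_S+CG_S$ and $\ell_S\le\ell_T+CG_S$. The induction hypothesis for $T$ now gives, on the phase,

$$\ell_S\le\eta r/2+C(J_S+G_S).$$

If the phase reaches its threshold, then $\eta r\le\ell_S+J_S$, and so $\ell_S\le C(J_S+G_S)$ on that phase. Only the last phase can fail to reach its threshold, and it then contributes less than $r$. Summing over phases gives

$$\ell_S\le C(J_S+G_S)+\max_{k\in I}|\phi_k|.$$

Insert (A.4) and absorb the term $C\mu\ell_S$ into the left side. This proves (A.2).

*Step 3: Conclusion.* For $S=\mathbb R^n$, $J_S=0$, so (A.2) gives the second bound in (2.3). Summing (A.3) then gives the first.

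Suppose that (1.2) holds, and put $E_k=\sum_{j\ge k}|e_j|\le C|\theta_k|/\mu$. Some $j\in[k,k+t)$ has $|X_j^T\theta_k|\ge\sqrt\alpha|\theta_k|$. Since $X_j^T\theta_k=e_j+X_j^T(\theta_k-\theta_j)$,

$$\sqrt\alpha\,|\theta_k|\le(1+\mu B^2)(E_k-E_{k+t}).$$

Thus $E_{k+t}\le(1-c\mu\sqrt\alpha)E_k$, and both $E_k$ and $\theta_k$ decay exponentially. △△△

### Proof of Theorem 2(a) and (b)

Let $u$ have period $L\le m^n$, put $w=v-u$, and let $\beta=\max_{a\in A}|a|$. Write $\theta=\phi+\psi$, where $\phi$ lies in the span of the regressors of $u$ and $\psi$ is orthogonal to it.

Then $\psi u=0$, so at each frequency either $\psi(\zeta)=0$ or $\hat u(\zeta)=0$. Parseval's identity gives $\langle\phi u,\psi w\rangle=0$. Hence

$$|\langle\theta u,\theta w\rangle|=|\langle\phi u,\phi w\rangle|\le n\beta\Delta_n|\phi|^2.$$

Let $\lambda>0$ be the least eigenvalue of any Gram matrix of linearly independent elements of $A^n$. Choosing a basis among the regressors of $u$ shows that $\|\theta u\|^2\ge\lambda|\phi|^2/m^n$. Thus $\Delta_n=\lambda/(2n\beta m^n)$ proves (a).

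For (b), multiply the letters by an integer to make them algebraic integers in a fixed number field. Each Gram determinant is then a nonzero algebraic integer whose conjugates have modulus at most $n^{Cn}$. Its norm has modulus at least one, so the determinant is at least $n^{-Cn}$. Every eigenvalue is at most $n^2\beta^2$, and so $\lambda\ge n^{-Cn}$. △△△

### Proof of Theorem 2(c)

The counting step adapts Szegő's prediction argument for finitely valued sequences; see [11]. By scaling and taking a countable union, it suffices to treat alphabets in

$$K=\{a\in[-1,1]^m:\ |a_i-a_j|\ge g\text{ for }i\ne j\},\qquad 0<g<1.$$

A *pattern* is a sequence $s(k)\in\{1,\dots,m\}$ of period at most $m^n$. With an alphabet $a$, it defines the input $u(k)=a_{s(k)}$. Put $\delta=g(8m)^{-n}$. Call a pattern *exceptional* if $\|\theta u\|<\delta$ for some $a\in K$ and some unit vector $\theta$.

*Step 1: There are at most $N_n=(3/\delta)^mm^{2n}$ exceptional patterns.* Cover $K$ by at most $(3/\delta)^m$ cubes of side $\delta$, and choose a point of $K$ in each. Every exceptional pattern has $\|\theta u\|\le2\sqrt n\,\delta$ at one of the chosen points.

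For $|z|=|\omega|=1$ and $r\ge0$,

$$|z-r\omega|\ge\tfrac12(1+r)|z-\omega|.$$

Factor $\theta=c_0\prod(z-r_i\omega_i)$ and put $p=\prod(z-\omega_i)$. Since $|c_0|\prod(1+r_i)\ge|\theta|_1\ge1$, it follows that $|p(z)|\le2^n|\theta(z)|$ on the unit circle. Therefore

$$\sup_k|(pu)(k)|\le m^{n/2}2^{n+1}\sqrt n\,\delta,\qquad |p|_1\le2^{n-1},\qquad |p(0)|=1.$$

Let $u,u'$ be two such inputs at the same chosen point, with polynomials $p,p'$. Then

$$\sup|pp'(u-u')|\le8^nm^{n/2}\delta<g.$$

If they agree at times $1,\dots,2n$, a first later disagreement would make the left side at least $g$. Thus they agree at all later times, and by periodicity they are equal. Each chosen point accounts for at most $m^{2n}$ patterns.

*Step 2: Almost every alphabet avoids small coefficients.* For a given pattern and frequency,

$$\hat u(\zeta)=\sum_ia_ic_i,\qquad \hat w(\zeta)=\sum_i(Q(a_i)-a_i)c_i,$$

where the $c_i$ do not depend on $a$. The set of $a\in[-1,1]^m$ with $|\sum a_ic_i|<\varepsilon_n\max|c_i|$ has measure at most $2^m\varepsilon_n$.

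Take $\varepsilon_n=1/((2m)^nN_n)$. Each pattern has at most $m^n$ frequencies. By the Borel–Cantelli lemma, for almost every $a\in K$ and all large $n$, no exceptional pattern satisfies this inequality at any frequency.

Put $\Delta_n=\min\{\delta/(2\sqrt n),\ \varepsilon_n/(2m)\}\ge e^{-Cn}$, and let $|\theta|=1$. If $\|\theta u\|\ge\delta$, then $\|\theta w\|\le\sqrt n\Delta_n\le\|\theta u\|/2$. Otherwise the pattern is exceptional, so $|\hat w|\le|\hat u|/2$ at every frequency, and again $\|\theta w\|\le\|\theta u\|/2$. This gives (2.2) with $\gamma=\tfrac12$. Part (a) covers the finitely many remaining $n$. △△△

### Proof of Theorem 2(d)

Rounding adds the same $\varepsilon$ to every letter, with $|\varepsilon|\le2^{-b}$. Thus $\theta v=\theta u+\varepsilon\theta(1)$, and it suffices to show that $\|\theta u\|\ge2|\varepsilon\theta(1)|$. This follows from the next lemma, a quantitative relative of the periodicity theorems for integer sequences in [11].

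*Lemma:* Let $x$ be Diophantine, and let $y$ be a periodic integer sequence with $|y(k)|\le H$, where $H\ge1$. If $\deg\theta<n$ and $\theta(1)=1$, then

$$\|\theta y-x\|\ge\exp(-C\sqrt{n\ln n}),$$

where $C$ depends only on $x$ and $H$.

*Proof:* Two published results are used.

- A nonzero algebraic integer of degree at most $N$, all of whose conjugates have modulus at most $1+1/(30N^2\ln6N)$, is a root of unity [12].
- A permutation of $N\ge2$ objects has order at most $\exp(C\sqrt{N\ln N})$ [13].

It suffices to treat large $n$. Put $j=\lceil\sqrt{n\ln n}\,\rceil$, $s=\lceil n/j\rceil$, and $N=3n$.

*Step 1: An integer filter.* Write $\theta(z)=\sum_{i<s}z^i\theta^{(i)}(z^s)$, where $\deg\theta^{(i)}<j$. Some $i$ has $|\theta^{(i)}(1)|\ge1/n$, so the Mahler measure of $\theta^{(i)}$ is at least $2^{-j}/n$. Mahler measure is multiplicative and is at most the Euclidean norm. Hence $|p\theta^{(i)}|\ge2^{-j}/n$ for every monic $p$.

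Consider the $j$ vectors $z^{ls}\theta\in\mathbb R^N$, $0\le l<j$. Projecting onto the coordinates congruent to $i$ modulo $s$ and applying Gram–Schmidt shows that they span a $j$-dimensional volume of at least $(2^{-j}/n)^j$.

Complete them with an orthonormal basis of their orthogonal complement. Form the symmetric box in which the first $j$ coefficients are bounded by

$$G=n2^j(8HN)^{N/j}\le e^{Cj}$$

and the others by $1/(8HN)$. Its volume is at least $2^N$. Minkowski's theorem gives a nonzero integer polynomial

$$P=g\theta+\rho,\qquad \deg P<N,\quad \deg g\le2n,\quad |g|_1\le jG,\quad |\rho|_1\le\frac1{8H}.$$

Let $L_0\le e^{Cj}$ be the largest order of a permutation of $2N+2$ objects. Put $T=n^4L_0+3N$ and $\eta=\sqrt T\,\|\theta y-x\|$. Averaging over windows gives $T$ consecutive times, say $1,\dots,T$, on which $|\theta y-x|\le\eta$.

If $\eta>1/(4jG)$, the lemma follows. Otherwise, for $N<k\le T$, the integer sequence

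$$(1-z)Py=g(1-z)(\theta y-x)+\rho(1-z)y$$

has modulus at most $\tfrac12+\tfrac14$, and so it vanishes.

*Step 2: A short period.* Remove any power of $z$ that divides $(1-z)P$. On $N<k\le T-N$, the sequence $y$ then obeys an integer recurrence of order at most $N$ with nonzero extreme coefficients. Write it as $Y_k=\Gamma Y_{k-1}$, where $Y_k$ lists the latest values of $y$ and $\Gamma$ is rational and invertible. If the order is zero or $Y_N=0$, then $y$ vanishes on this range, and Step 3 applies with $L=1$.

Otherwise let $W$ be the span of the vectors $\Gamma^kY_N$, and use the first $\dim W$ of them as a basis. For $k=n^4$, the map $\Gamma^k$ sends this basis to integer vectors with entries bounded by $H$. By Cramer's rule, its matrix on $W$ is $D^{-1}$ times an integer matrix, where the nonzero integer $D$ and the entries are bounded by $N!H^N$. Hence every eigenvalue $\lambda$ of $\Gamma|_W$ satisfies

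$$|\lambda|^k\le N\cdot N!H^N,\qquad D\lambda^k\text{ is an algebraic integer}.$$

If $\lambda$ had negative order at a prime ideal of $\mathbb Q(\lambda)$, the second statement would force $n^4\le N\log_2|D|=O(n^2\ln n)$. Thus $\lambda$ is an algebraic integer. Its conjugates are also eigenvalues, and have modulus at most $1+O(n^{-3}\ln n)$. By [12], $\lambda$ is a root of unity.

The distinct orders $d_i$ of these eigenvalues satisfy $\sum\varphi(d_i)\le N$, where $\varphi$ is Euler's function. Also, $\varphi(d_i)$ is at least half the sum of the maximal prime power divisors of $d_i$ other than $2$. The maximal prime power divisors of $L=\operatorname{lcm}(d_i)$ therefore sum to at most $2N+2$, so $L\le L_0$.

Since $(\Gamma^L-I)^N=0$ on $W$, the sequence $y$ is a polynomial of degree less than $N$ along each residue class modulo $L$ in $(N,T-N]$. Each class contains at least $n^4>(2H+1)N$ times, while $y$ takes at most $2H+1$ values. These polynomials must be constant, so $y$ is $L$-periodic on this range.

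*Step 3: A rational approximation.* Average $\theta y$ over $L$ consecutive times in $(2N,T-N]$. Since $\theta(1)=1$, the result is a rational number with denominator $L$, and it lies within $\eta$ of $x$. Thus $\eta\ge cL_0^{-\kappa}$, which gives $\|\theta y-x\|\ge e^{-Cj}$. △△△

### Proof of Theorem 3(a) and (b)

Assume $\tau\ne\tau'$, and let $\mathcal D\subset\mathbb C$ be the open disc whose diameter joins $\tau$ and $\tau'$. Write $\zeta_D=\exp(2\pi\sqrt{-1}/D)$.

*Step 1: Isolating one frequency.* Let $u$ be a periodic input on $a_0,a_1,a_2$ with at most $n$ nonzero Fourier coefficients. At a nonreal frequency $\zeta$, let $c_1\ne0$ and $c_2$ be the coefficients of the indicator sequences of $a_1$ and $a_2$. With $\xi=-c_2/c_1$,

$$\hat u(\zeta)=(a_2-a_0)c_1(\tau-\xi),\qquad \hat v(\zeta)=(Q(a_2)-Q(a_0))c_1(\tau'-\xi).$$

If $\xi\in\mathcal D$, then $\mathrm{Re}[\hat u(\zeta)\overline{\hat v(\zeta)}]<0$. Let $\theta$ be the real monic polynomial whose roots are the frequencies of $u$ other than $\zeta$ and $\bar\zeta$. It has degree less than $n$ and makes (2.1) negative. Hence $0$-positivity requires

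$$\xi\notin\mathcal D. \tag{A.5}$$

*Step 2: Interleaving.* Fix integers $D\ge4$ and $R\ge1$. For $0\le k<D$ and $0\le i<R$, call the subsequence $l\mapsto u(k+Di+DRl)$ *stream $i$ of class $k$*.

Let $B_0\ge1$ streams of class $0$ be constantly $a_1$, and let all other streams be periodic on $\{a_0,a_2\}$. Let $f_k$ be the sum, over the streams of class $k$, of the fraction of samples equal to $a_2$. At the frequency $\zeta_D$,

$$\xi=-\frac1{B_0}\sum_{k<D}f_k\zeta_D^k. \tag{A.6}$$

A stream of period $p$, extended by zeros to all times, has period $DRp$. Thus $u$ has at most $DR\sum p$ nonzero Fourier coefficients, where the sum is over the distinct stream periods.

*Step 3: Part (a).* Let $d$ be a large power of two, and take $D=2d$, $B_0=1$, and $\zeta=\zeta_{2d}$. Let $p_1,\dots,p_r$ be the first $r$ primes, with $r$ least such that $P=\prod p_i\ge2d^2$.

Take $R=2r+1$. In each class, stream $i$ has period $p_i$ for $1\le i\le r$, and the other streams are constant. Stream $0$ is $a_1$ in class $0$ and $a_0$ in all other classes. Chebyshev's estimates give $p_r=O(\ln d)$ and $r=O(\ln d/\ln\ln d)$. The number of nonzero Fourier coefficients is therefore

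$$O\big(d\ln^3d/(\ln\ln d)^2\big).$$

Choose $d$ of order $n(\ln\ln n)^2/\ln^3n$ so that this number is at most $n$.

Given $f\in P^{-1}\mathbb Z\cap[0,1)$, the Chinese remainder theorem supplies integers $0\le j_i<p_i$ with $\sum j_i/p_i=f+l$, where $0\le l<r$ is an integer. Put $j_i$ samples $a_2$ in each period of stream $i$. Set $r-l$ of the last $r$ streams to $a_2$ and the rest to $a_0$. This makes $f_k=r+f$, and $f$ can be chosen separately in each class. Since $\zeta^d=-1$, (A.6) realizes every number

$$\xi=\sum_{k<d}g_k\zeta^k,\qquad g_k\in P^{-1}\mathbb Z\cap(-1,1).$$

It remains to approximate the center $x=(\tau+\tau')/2\in[0,1]$ by such a number. The $(d+1)^d$ polynomials of degree less than $d$ with coefficients in $\{0,\dots,d\}$ have modulus at most $d^2$ at $\zeta$. By the pigeonhole principle, two of them have a nonzero difference $F$ with $|F(\zeta)|\le d^{-d/3}$. The coefficients of $F$ are bounded by $d$. Since $z^d+1$ is irreducible over $\mathbb Q$, $F$ is invertible modulo $z^d+1$.

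The polynomial

$$U(z)=\frac{2x}{d}\sum_{k<d}\cos(\pi k/d)\,z^k$$

has $U(\zeta)=x$. Working modulo $z^d+1$, solve $FY=PU$, round the coefficients of $Y$ to the nearest integers to obtain $Y_0$, and put $g=FY_0/P$. The coefficients of $g-U=F(Y_0-Y)/P$ are bounded by $d^2/(2P)\le\tfrac14$. Thus $g_k\in P^{-1}\mathbb Z\cap(-1,1)$, and

$$|g(\zeta)-x|\le\frac{d}{2P}|F(\zeta)|\le\tfrac12d^{-d/3}.$$

By (A.5), $|\tau-\tau'|\le d^{-d/3}$. For large $n$, $(d/3)\ln d\ge n/\ln^2n$. All constants in this step are absolute.

*Step 4: Part (b).* Write $-B_0\tau=\sum_{k<q}t_k\zeta_q^k$, with integers $q,B_0\ge1$ and $t_k$. For $d\ge4$, let $\omega$ be a combination of the $d$th roots of unity with coefficients $0,\pm1$ and modulus $\sigma(d)$. After multiplication by a $d$th root of unity, its argument is within $\pi/4$ of that of $\tau'-\tau$.

Take $D=qd$. Then $-B_0\tau-\omega=\sum_{k<D}f_k\zeta_D^k$ with integers $|f_k|\le H:=1+\max|t_k|$. Adding $H$ to every $f_k$ leaves the sum unchanged. Constant streams with $R=B_0+2H$ therefore realize $\xi=\tau+\omega/B_0$.

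This point lies in $\mathcal D$ if $|\tau-\tau'|>2\sigma(d)$. Hence (A.5) gives

$$|\tau-\tau'|\le2\sigma(d)\qquad\text{whenever }4\le d\le n/(qR). \tag{A.7}$$

When $d$ is a power of two, the $2^{d/2}$ subset sums of $1,\zeta_d,\dots,\zeta_d^{d/2-1}$ are distinct and have modulus at most $d$. The pigeonhole principle gives $\sigma(d)\le Cd\,2^{-d/4}$. Taking the largest admissible power of two proves (b), with small $n$ absorbed in the constant. △△△

### Proof of Theorem 3(c)

Put

$$x=\frac{-a_0}{a_2-a_0}\in(0,1),\qquad x'=\frac{-Q(a_0)}{Q(a_2)-Q(a_0)}\in[0,1].$$

Their midpoint $\bar x$ lies in $[\omega,1-\omega]$, where $\omega=\tfrac12\min(x,1-x)$. If $u$ takes the values $a_0,a_2$ and $y$ is the indicator of $a_2$, then $u$ and $v$ are positive multiples of $y-x$ and $y-x'$. The aim is to hold $\theta y$ near $\bar x$. The modulator below is that of [8], and its estimates are included for completeness.

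For integers $K,r\ge1$ and $0\le i<r$, put

$$n_i=Ki^2+1,\qquad d_i=\prod_{l\ne i}\frac{n_l}{n_l-n_i}.$$

By Lagrange interpolation, $h(z)=1-\sum d_iz^{n_i}$ factors as $(1-z)^rg(z)$ for a polynomial $g$.

One has $|d_0|\le e^{2/K}$. For $i\ge1$, the identity $\prod_{l\ge1,\,l\ne i}l^2/|l^2-i^2|=2$ gives $|d_i|\le2e^{2/K}/(Ki^2)$. Fix $K$, depending only on $\omega$, so that $\sum|d_i|\le1+2\omega$ for every $r$. Expanding $g=h(1-z)^{-r}$, whose degree is at most $Kr^2-r$, gives

$$|g|_1\le3\binom{Kr^2}{r}\le3(eKr)^r.$$

Let $\nu(k)=0$ for $k<0$. For $k\ge0$, choose $y(k)\in\{0,1\}$ to minimize the modulus of

$$\nu(k)=\bar x+\sum_id_i\nu(k-n_i)-y(k).$$

If all earlier values satisfy $|\nu|\le\tfrac12$, the first two terms sum to a point of $[-\tfrac12,\tfrac32]$. Hence $|\nu(k)|\le\tfrac12$ for every $k$, and $\bar x-y=h\nu$ for $k\ge0$.

For large $n$, take

$$r=\big\lfloor\sqrt{n/(15K)}\big\rfloor,\qquad \Lambda=15Kr,\qquad \theta(z)=\left(\frac{1-z^\Lambda}{\Lambda(1-z)}\right)^r.$$

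Then $\deg\theta<n$, $\theta(1)=1$, and $|\theta h|_1\le(2/\Lambda)^r|g|_1\le3e^{-r}$. Thus $|\theta y-\bar x|\le2e^{-r}$ for all $k\ge n$.

If $|x-x'|>8e^{-r}$, then $(\theta y-x)(\theta y-x')\le-\tfrac3{16}|x-x'|^2$ at all these times. Repeating a sufficiently long segment of $y$ gives a periodic input with $\langle\theta u,\theta v\rangle<0$, since only $n$ outputs in each period are affected by the joins. This contradicts $0$-positivity, so $|x-x'|\le8e^{-r}\le Ce^{-c\sqrt n}$. △△△
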